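# Stale FOSI: A $\sqrt n$ Law for the Rotation of Hessian Eigenspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The FOSI optimizer applies Newton's method on the top-$k$ eigenspace of the Hessian and reuses that eigenspace for hundreds of steps. We ask how far the eigenspace can turn if we know only that the $k$ outlying eigenvalues are everywhere of order $\Lambda$ and the rest are at most $L$ in magnitude. We show that the gap alone restrains it, with no bound on third derivatives. Between two slightly perturbed points of $\mathbb R^n$, the worst-case mean squared angle is of order $\min\{1,\sqrt n\,L/\Lambda\}$, up to an additive term of $L/\Lambda$ times a squared logarithm. Consequently, on strongly convex functions with such a gap, one spectrum estimate suffices for an entire run of FOSI.

## 1 Introduction

Suppose we minimize $f:\mathbb R^n\to\mathbb R$, and its Hessian has a few eigenvalues far above the others. FOSI (Sivan et al., 2024) takes Newton steps on the span $\widehat V$ of the corresponding eigenvectors and leaves the orthogonal complement to a first-order base optimizer. On a quadratic, the base optimizer then faces curvature $\lambda_{k+1}$ instead of $\lambda_1$. On other functions $\widehat V$ depends on the point, yet the experiments of Sivan et al. recompute it only every 800 iterations. They leave the effect of stale estimates to future work.

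The usual justification for reusing an eigenspace bounds the change in the Hessian by a Lipschitz constant times the distance travelled, and divides by the spectral gap. This says nothing over long distances. We therefore ask: *can the gap itself keep the eigenspace from turning?* For a general field of symmetric matrices it cannot, since eigenvectors and eigenvalues may be chosen independently. The entries of a Hessian, however, are derivatives of one function, and this couples them.

**Our Contributions.** We answer the question for a fixed number of outliers of comparable size $\Lambda$ and a bulk of eigenvalues in $[-L,L]$.

- A global version of FOSI's split. On any ball, one fixed subspace separates the high curvature from the low, up to a squared logarithm that does not involve $n$ (Theorem 1).
- A rotation bound, which is our main result. After a tiny random perturbation of the point, the mean squared angle between $\widehat V$ and a fixed subspace is $O((\sqrt n+\log^2)L/\Lambda)$ (Theorem 2). Neither this nor Theorem 1 needs convexity.
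- A convergence rate for FOSI with a single spectrum estimate (Theorem 3).
- Constructions showing that the factor $\sqrt n$, the perturbation, and the squared logarithm of Theorem 1 are all necessary (§4).

## 2 Background and Notation

Let $H(\theta)=\nabla^2f(\theta)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and fix $1\le k<n$. Write $\widehat\Pi=\widehat V\widehat V^T$ for the projector onto the top $k$ eigenvectors, $H_1=H\widehat\Pi$, and $H_2=H-H_1$.

**The FOSI step.** Every $T$ iterations, FOSI's extreme spectrum estimation (ESE) returns $\widehat V$ and its eigenvalues $\widehat{\boldsymbol\lambda}$. With gradient descent (GD) as the base optimizer, the update is
$$\theta_{t+1}=\theta_t-Q\nabla f(\theta_t),\qquad Q=\alpha\,\widehat V\operatorname{diag}(1/|\widehat{\boldsymbol\lambda}|)\widehat V^T+\eta\,(I-\widehat V\widehat V^T).$$
Following the analysis of Sivan et al., we treat ESE as exact. Following their experiments, we use none of the smallest eigenvalues.

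**Gapped functions.** Let $M\ge\Lambda\ge2L>0$ and $K=M/\Lambda$. We call $f\in C^2(\mathbb R^n)$ *gapped* if at every point
$$\lambda_1,\dots,\lambda_k\in[\Lambda,M],\qquad\lambda_{k+1},\dots,\lambda_n\in[-L,L].$$
We put $F=\sup_\theta\|H_2(\theta)\|_F$, so $F\le\sqrt n\,L$.

**Notations and definitions.** Projectors are orthogonal, and $\Pi^\perp=I-\Pi$. We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The vectors $\xi,\xi',\xi'',\xi_i$ are independent standard Gaussians in $\mathbb R^n$. Positive constants $c,C$ are absolute, and $C_*$ depends only on $k$ and $K$. All three may change from line to line. The linearization error is
$$D(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle .$$

## 3 Rigidity of the Top Eigenspace

We first find a subspace that works across a whole ball (§3.1). We then show that the subspace returned by ESE is close to it (§3.2), and deduce convergence without refreshing (§3.3).

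### 3.1 One Split for a Whole Ball

**Theorem 1.** *Let $f$ be gapped and let $\mathcal B$ be a ball of radius $R$. There is a rank-$k$ projector $\Pi$ such that, for all $0<r\le R$ and all $x,y\in\mathcal B$ for which $u=y-x$ has length at least $r$,*
$$\frac{\Lambda}{144}|\Pi u|^2-L_r|u|^2\le D(y,x)\le4M|\Pi u|^2+L_r|u|^2,\qquad L_r=Ck^2KL\log^2\frac{MR}{Lr}.$$

The proof is in Appendix A.1. At each point and length scale, a maximum principle yields a subspace of codimension $k$ along which $f$ is nearly flat. A second maximum principle shows that doubling the scale turns this subspace by $O(k\sqrt{L/\Lambda})$.

Theorem 1 degenerates as $r\to0$, so it does not control the Hessian at any point. ESE, however, sees only that Hessian.

### 3.2 Rotation of the Estimated Subspace

**Theorem 2.** *Let $f$ be gapped and let $\mathcal B$ be a ball of radius $R$. There is a rank-$k$ projector $\Pi$ such that, for every $x\in\mathcal B$ and $0<\sigma\le R$,*
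$$\mathbb E\,\big\|\widehat\Pi(x+\sigma\xi)-\Pi\big\|_F^2\le C\sqrt{k\log(2K)}\;\frac F\Lambda+C_*\frac L\Lambda\log^2\frac{nMR}{L\sigma}.$$

The proof (Appendix A.2) picks a number $\beta$ inside the gap, so that $\theta\mapsto\nabla f(\theta)-\beta\theta$ is a diffeomorphism. Any tilt of $\widehat V$ away from $\Pi$ increases the log-Jacobian of this map relative to what its variance permits. The maximum-entropy property of Gaussians limits the increase.

Since $\Pi$ is the same for all $x$, the theorem also compares two points. Let $X=x+\sigma\xi$ and $Y=y+\sigma\xi'$ with $x,y\in\mathcal B$, where $y$ may depend on $X$. Then $\mathbb E\|\widehat\Pi(X)-\widehat\Pi(Y)\|_F^2$ is at most four times the bound above. The curvature that an estimate made at $X$ leaves to the base optimizer at $Y$ satisfies
$$\mathbb E\,\big\|\widehat\Pi(X)^\perp H(Y)\,\widehat\Pi(X)^\perp\big\|\le L+M\,\mathbb E\|\widehat\Pi(X)-\widehat\Pi(Y)\|_F^2\le C_*\Big(F+L\log^2\frac{nMR}{L\sigma}\Big).$$
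Thus the distance travelled enters only through a logarithm. The right side is $O(\sqrt n\,L)$ whenever that logarithm is at most $n^{1/4}$, which allows extremely small $\sigma$.

### 3.3 Convergence with a Single ESE Call

We also allow ESE to run on an average of $b$ Hessians, which multiplies the cost of each Hessian-vector product by $b$.

**Theorem 3.** *Let $f$ be gapped and $\mu$-strongly convex, let $\Delta\ge f(\theta_0)-\min f$, and let $0<\varepsilon\le\Delta$. Put $\sigma=\sqrt{\varepsilon/M}$ and $\Gamma=\log\frac{nM\Delta}{\mu\varepsilon}$. For a sufficiently large $C_*$, assume:*

1. *ESE is called once, on $\frac1b\sum_{i\le b}H(\theta_0+\sigma\xi_i)$.*
2. *Either $b=1$, or both $b\ge C_*$ and $\Lambda\ge C_*L\Gamma^2$.*
3. *$\alpha=1/(3600K)$ and $\eta=1/(18\mathcal L)$, where $\mathcal L=\min\{M,\;C_*(F/b+L\Gamma^2)\}$.*

*Then with probability at least $0.9$, FOSI satisfies $f(\theta_t)-\min f\le\varepsilon$ for all $t\ge CK^2(\mathcal L/\mu)\log(2\Delta/\varepsilon)$.*

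One Hessian therefore replaces $\lambda_1$ in the rate of GD by roughly $\sqrt n\,L$. An average of $\sqrt n$ Hessians replaces it by $L\Gamma^2$.

## 4 Evaluation on Worst-Case Functions

We test each ingredient of the bounds against an explicit smooth function. The constructions are in Appendix B.

**Dimensionality.** The factor $\sqrt n$ is attained even when the bulk has condition number at most 2.

**Theorem 4.** *For all $n\ge2k$, $\Lambda\ge2L>0$ and $\sigma>0$, there is a gapped $f$ with $K=6$ and bulk eigenvalues in $[L/2,L]$ such that:*

1. *For all $x,y\in\mathbb R^n$,*
$$\mathbb E\|\widehat\Pi(x+\sigma\xi)-\widehat\Pi(y+\sigma\xi')\|_F^2\ge c\min\{k,\sqrt{nk}\,L/\Lambda\}.$$
2. *If $k=1$, $\alpha>0$ and $\eta\ge C/\min\{\Lambda,\sqrt n\,L\}$, then for some $\theta_0$, FOSI with one ESE call at $\theta_0+\sigma\xi$ diverges with probability at least $1/32$.*

**Perturbation.** Without the perturbation, no gap is large enough, even if ESE runs at every step.

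**Lemma 5.** *For all $\Lambda\ge2L>0$ and $\eta>1/\Lambda$, there are a strongly convex gapped $f$ on $\mathbb R^2$, with $k=1$ and $K=3$, and a starting point from which FOSI diverges for every $\alpha$ and $T$ when ESE is called at the iterates themselves.*

**Length scales.** The next lemma matches Theorem 1 when $\log(\Lambda/L)\le J\le\sqrt{\Lambda/L}$.

**Lemma 6.** *For $1\le J\le\sqrt{\Lambda/L}$, there is a gapped $f$ on $\mathbb R^2$, with $k=1$ and $K=6$, with the following property. In every direction, the ball of radius 3 about the origin contains a segment of length $e^{-J}/3$ along which the second derivative of $f$ is at least $cLJ^2$.*

**Summary.** Fix $k$ and $K\ge6$, and let $n\to\infty$ with the logarithm in Theorem 2 at most $n^{1/4}$. The worst-case rotation between perturbed points tends to zero if and only if $\Lambda/(\sqrt n\,L)\to\infty$.

## 5 Related Work

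The closest optimization result is that of Doikov et al. (2024), who obtain rates in terms of $\lambda_{k+1}$ by preconditioning with top eigenvectors. They need no gap, but require an accurate estimate at each iterate and a bound on third derivatives. Doikov et al. (2023) reuse Hessians under a Lipschitz assumption. Kelner et al. (2022) assume a fixed orthogonal splitting of the objective, whereas Theorem 1 derives an approximate splitting from the spectrum.

Gur-Ari et al. (2018) observed that the top Hessian eigenspace of a neural network changes slowly. Jaiswal et al. (2024) explain this with a Lipschitz Hessian and the theorem of Davis & Kahan (1970). Liao & Kyrillidis (2026) explain it through the class structure of the data. To our knowledge, no earlier work bounds the rotation by the gap alone or identifies the threshold $\sqrt n$.

Geometrically, the limit $L\to0$ is a cylinder theorem in the tradition of Hartman & Nirenberg (1959). Theorem 2 is analogous to the rigidity estimates of John (1961) and Friesecke et al. (2002), which concern gradients close to rotations. Several of our tools are borrowed. The simplex argument in Lemma 7 is due to Perel'man (1987), and the slow spiral in Lemma 5 goes back to John. Determinants of Hessians of fixed index were exploited by Šverák (1992). Superposing rank-one oscillations is standard in convex integration (Müller & Šverák, 2003).

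## 6 Discussion and Future Work

A persistent gap makes the age of a spectrum estimate nearly irrelevant. The dominant worst-case error comes from fine-scale structure at the point where ESE is called. Averaging over nearby points reduces this error.

We assumed the gap on all of $\mathbb R^n$ and do not claim that neural networks satisfy this. Some assumption beyond the region visited is necessary: on a planar disc that avoids the origin, $|\theta|$ has a rank-one Hessian whose eigenvector turns. The smallest sufficient region, the optimal dependence on $K$, and the exact logarithmic term in Theorem 2 remain open.

# Appendix

We write $\operatorname{Var}Z=\mathbb E|Z-\mathbb EZ|^2$ and use three classical results.

- **Hadamard's theorem.** A $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism.
- **Gaussian Poincaré inequality.** $\operatorname{Var}\Phi(\xi)\le\mathbb E\|\nabla\Phi(\xi)\|_F^2$ for Lipschitz $C^1$ maps $\Phi$.
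- **Davis–Kahan theorem.** Let $A$ be symmetric with top-$k$ projector $\widetilde\Pi$, and let $\Pi$ be a rank-$k$ projector. If $u^TAu\ge\lambda_{k+1}(A)+g$ for all unit $u$ in the range of $\Pi$, with $g>0$, then $\|\widetilde\Pi^\perp\Pi\|_F\le\|\Pi^\perp A\Pi\|_F/g$.

Projectors of equal rank satisfy $\|\Pi-\Pi'\|=\|\Pi^\perp\Pi'\|$ and $\|\Pi-\Pi'\|_F^2=2\operatorname{tr}(\Pi^\perp\Pi')$.

## A Rigidity of the Top Eigenspace

### A.1 One Split for a Whole Ball

The function $\phi=f+\frac L2|\cdot|^2$ is convex. Its Hessian has $\lambda_1\le2M$, $\lambda_k>\Lambda$ and $\lambda_{k+1}\le2L$. Let
$$D_x(u)=\phi(x+u)-\phi(x)-\langle\nabla\phi(x),u\rangle ,$$
which is convex in $u$ and lies in $[0,M|u|^2]$. Call a $k$-dimensional subspace $V$ *$(x,r,A)$-good* if $D_x(u)\le Ar^2$ for all $u\perp V$ with $|u|\le r$. Put $A_0=32(k+2)^2L$.

**Lemma 7.** *For every $x$ and $r>0$, there is an $(x,r,A_0)$-good subspace $V(x,r)$.*

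*Proof.* Let $h=A_0r^2$ and
$$\mathcal C=\{g:\langle g,u\rangle\le D_x(u)+h\text{ for all }u\}.$$
This set is compact and convex, and contains $0$.

Suppose $\mathcal C$ contains a $(k+1)$-dimensional ball with center $g_0$ and radius $\rho$, parallel to a subspace $U$. By the Courant–Fischer theorem, the Hessian of $D_x(u)-\langle g_0,u\rangle-2L|u|^2$ on $U$ has a negative eigenvalue everywhere. Its minimum over $|u|\le t$ is therefore attained on the boundary, and is at most $0$. At the minimizer,
$$\rho t-h\le D_x(u)-\langle g_0,u\rangle\le2Lt^2 .$$
Taking $t=\sqrt{h/(2L)}$ gives $\rho\le\sqrt{8Lh}$.

Choose a $(k+1)$-simplex of maximal volume in $\mathcal C$. Its height over its largest facet is at most $k+2$ times its inradius. By maximality, all of $\mathcal C$ lies within that height of the facet's affine hull. (If the maximal volume is zero, $\mathcal C$ lies in a $k$-dimensional affine subspace, and we use that instead.) Let $V$ be the direction of this affine subspace. Since $0\in\mathcal C$,
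$$|\Pi_V^\perp g|\le2(k+2)\sqrt{8Lh}=h/r\qquad\text{for all }g\in\mathcal C .$$

If $V$ is not good, there is $u\perp V$ with $|u|<r$ and $D_x(u)=h$. Let $g_1=\nabla D_x(u)$ and $s=\langle g_1,u\rangle\ge h$. Convexity gives $\langle g_1,w\rangle\le D_x(w)+s$ for all $w$, so $g=(h/s)g_1\in\mathcal C$. Then $h=\langle g,u\rangle\le(h/r)|u|<h$, a contradiction. ∎

**Lemma 8.** *Let $V$ be $(x,r,A)$-good. Then:*

1. *$\Lambda|\Pi_Vu|^2\le72\max\{Ar^2,D_x(u)\}$ whenever $|u|\le r$.*
2. *Every $(x,r,A)$-good $V'$ satisfies $\|\Pi_V-\Pi_{V'}\|\le\sqrt{72A/\Lambda}$.*

*Proof.* Write $u=sv+u_0$ with $v\in V$ a unit vector and $u_0\perp V$. We may assume $s>0$. Let $U=V^\perp+\mathbb Rv$, and consider the ball in $U$ with center $u/2$ and radius $s/6$. Its points have the form
$$u/2+tv+w=\left(\tfrac12+\tfrac ts\right)u+\left(w-\tfrac tsu_0\right),\qquad w\perp V,\quad|t|,|w|\le s/6 .$$
The coefficient of $u$ lies in $[1/3,2/3]$, and the last bracket has norm at most $r/3$. So each such point is a convex combination of $u$ and a vector in $V^\perp$ of norm at most $r$. Hence $D_x\le\max\{Ar^2,D_x(u)\}$ on the ball.

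Since $\dim U=n-k+1$, the Hessian of $D_x-\frac\Lambda2|\cdot-u/2|^2$ on $U$ has a positive eigenvalue everywhere. Its maximum over the ball is thus attained on the boundary, and is at least $D_x(u/2)\ge0$. At that point $D_x\ge\Lambda s^2/72$, which proves claim 1. For claim 2, apply claim 1 to all $u\perp V'$ with $|u|=r$. ∎

*Proof of Theorem 1.* Let $x_0$ be the center of $\mathcal B$ and $\bar R=4R\sqrt{M/L}$. Let $\Pi$ project onto $V_0=V(x_0,2\bar R)$. Take $x=x_0+z\in\mathcal B$ and $u\perp V_0$ with $|u|\le\bar R$. By convexity,
$$\begin{aligned}D_x(u)&\le D_x(u)+D_x(-u)=D_{x_0}(z+u)+D_{x_0}(z-u)-2D_{x_0}(z)\\&\le D_{x_0}(2z)+\tfrac12D_{x_0}(2u)+\tfrac12D_{x_0}(-2u)\le4MR^2+4A_0\bar R^2 .\end{aligned}$$
So $V_0$ is $(x,\bar R,5A_0)$-good. Also, $V(x,t')$ is $(x,t,4A_0)$-good whenever $t\le t'\le2t$.

Now let $u=y-x$ with $r\le|u|\le2R$, and set $V=V(x,2|u|)$. Applying claim 2 of Lemma 8 along successive doublings of the scale gives
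$$\|\Pi_V-\Pi\|\le\epsilon:=\sqrt{360A_0/\Lambda}\,\big(2+\log_2(\bar R/r)\big).$$
Claim 1 and the inequality $D_x(u)\le\frac12D_x(2\Pi_Vu)+\frac12D_x(2\Pi_V^\perp u)$ give
$$\tfrac{\Lambda}{72}|\Pi_Vu|^2-4A_0|u|^2\le D_x(u)\le2M|\Pi_Vu|^2+2A_0|u|^2 .$$
The theorem follows by substituting $D(y,x)=D_x(u)-\frac L2|u|^2$ and
$$\tfrac12|\Pi u|^2-\epsilon^2|u|^2\le|\Pi_Vu|^2\le2|\Pi u|^2+2\epsilon^2|u|^2 .\qquad∎$$

### A.2 Rotation of the Estimated Subspace

Let $N=nM/L$ and $R_1=4N^2R$. Let $\Pi$ be the projector of Theorem 1 for the ball of radius $R_1$ with the same center $x_0$ as $\mathcal B$. Write $\bar H_t(x)=\mathbb EH(x+t\xi)$.

**Lemma 9.** *There is $\bar L$ with $L\le\bar L\le C_*L\log^2(NR/\sigma)$ such that, for $|x-x_0|\le R_1/2$ and $\sigma/N\le t\le\sigma$,*
$$\tfrac\Lambda{72}\Pi-\bar LI\preceq\bar H_t(x)\preceq8M\Pi+\bar LI .$$

*Proof.* Fix a unit vector $u$. Let $\zeta=\langle\xi,u\rangle$, $y=x+t\xi$ and $y'=y-t\zeta u$, so that $y'$ is independent of $\zeta$. Gaussian integration by parts gives
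$$u^T\bar H_t(x)u=\mathbb E[\zeta^2q],\qquad q=\frac{D(y,y')+D(y',y)}{|y-y'|^2}\in[-L,M].$$
Outside an event of probability at most $2N^{-2}$, we have $|\zeta|\ge N^{-2}$ and $t|\xi|\le R_1/2$. Theorem 1 with $r=\sigma/N^3$ then places $q$ in the interval
$$\big[\tfrac\Lambda{72}|\Pi u|^2-2L_r,\;8M|\Pi u|^2+2L_r\big].$$
On the exceptional event, $q$ misses this interval by at most $2M$. By Cauchy–Schwarz, this contributes at most $2M\sqrt6/N\le5L$. Take $\bar L=2L_r+5L$. ∎

*Proof of Theorem 2.* Replacing $f$ by $\sigma^{-2}f(\sigma\,\cdot)$, we may assume $\sigma=1$. Put
$$\gamma=k\log(2K),\qquad\beta=F/\sqrt\gamma+64\bar L .$$
It suffices to prove the bound $C\beta\gamma/\Lambda$. Since $\|\widehat\Pi-\Pi\|_F^2\le2k$, we may assume $\beta\le\Lambda/2$.

**Pointwise bounds.** Let $s=\frac12\|\widehat\Pi-\Pi\|_F^2$ and $E=\operatorname{tr}(\Pi^\perp H_1)$, so that $\Lambda s\le E\le Ms\le kM$. Then
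$$\operatorname{tr}(\Pi^\perp H)-\operatorname{tr}H_2=E-\operatorname{tr}(\Pi H_2)\ge E-Ls\ge E/2,\tag{1}$$
$$\|\Pi H\Pi^\perp\|_F^2\le2\|H_1\Pi^\perp\|_F^2+2\|\Pi H_2\|_F^2\le2ME+2L^2s\le3ME.\tag{2}$$
Using $\log(1-t)\ge-t-t^2$ for $|t|\le1/2$,
$$\log|\det(H-\beta I)|\ge k\log\frac\Lambda2+(n-k)\log\beta-\frac{\operatorname{tr}H_2}\beta-\frac{F^2}{\beta^2}.\tag{3}$$

**The entropy inequality.** Let $X=x+\xi$ and $\mathcal E=\mathbb E\,E(X)$. Set $a^2=\beta/(48M)\le1$ and $w^2=12M\beta$. We realize $X$ as
$$X=Z+(a\Pi+\Pi^\perp)\xi',\qquad Z=x+\sqrt{1-a^2}\,\Pi\xi'',$$
and condition on $Z$ for the moment.

By Hadamard's theorem, $G(\theta)=\nabla f(\theta)-\beta\theta$ is a diffeomorphism. Let $p$ be the density of $X$. Let $q$ be the Gaussian density with mean $\mathbb EG(X)$ and covariance $w^2\Pi+\beta^2\Pi^\perp$. Since $q(G)\,|\det(H-\beta I)|$ is a probability density, Jensen's inequality gives
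$$\mathbb E\log\frac{q(G(X))\,|\det(H(X)-\beta I)|}{p(X)}\le0 .$$
Written out, with all functions evaluated at $X$, this reads
$$\mathbb E\log|\det(H-\beta I)|\le k\log\frac wa+(n-k)\log\beta+\frac{\operatorname{Var}(\Pi G)}{2w^2}+\frac{\operatorname{Var}(\Pi^\perp G)}{2\beta^2}-\frac n2 .$$
Integration by parts gives
$$\operatorname{Var}(\Pi^\perp G)=\beta^2(n-k)-2\beta\,\mathbb E\operatorname{tr}(\Pi^\perp H)+\operatorname{Var}(\Pi^\perp\nabla f).$$
Combine these with (1) and (3), use $w/a=24M$, and average over $Z$. We obtain
$$\frac{\mathcal E}{2\beta}\le k\log(48K)+\frac{F^2}{\beta^2}+\frac{v_1}{2w^2}+\frac{v_2}{2\beta^2},\tag{4}$$
where $v_1=\mathbb E\operatorname{Var}(\Pi G\mid Z)$ and $v_2=\mathbb E\operatorname{Var}(\Pi^\perp\nabla f\mid Z)$.

**The variance $v_1$.** Since $\|H-\beta I\|\le M$, the Poincaré inequality and (2) give $v_1\le a^2kM^2+3M\mathcal E$. Hence
$$\frac{v_1}{2w^2}\le k+\frac{\mathcal E}{8\beta}.\tag{5}$$

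**The variance $v_2$.** We first smooth $f$, so that Lemma 9 applies. Let $\tau=1/N$, and let $f_\tau$ and $E_\tau$ be the convolutions of $f$ and $E$ with $\mathcal N(0,\tau^2I)$. Then $|\nabla f-\nabla f_\tau|\le M\tau\sqrt n\le L$. By Pinsker's inequality, $\mathcal N(0,I)$ and $\mathcal N(0,(1+\tau^2)I)$ are within total variation distance $\sqrt n\,\tau^2$. Therefore
$$\mathbb E\,E_\tau(X)\le\mathcal E+kM\sqrt n\,\tau^2\le\mathcal E+L .$$

By (2) and Jensen's inequality, $\|\Pi\bar H_\tau\Pi^\perp\|_F^2\le3ME_\tau$. Write $\Pi^\perp\bar H_\tau\Pi^\perp=W_1+W_2$, where $W_i$ is the convolution of $\Pi^\perp H_i\Pi^\perp$. Then
$$W_1\succeq0,\qquad\operatorname{tr}W_1=E_\tau,\qquad\|W_2\|\le L,\qquad\|W_2\|_F\le F .$$
If $|X-x_0|\le R_1/2$, Lemma 9 gives $\|W_1\|\le2\bar L$, so $\|W_1\|_F^2\le2\bar LE_\tau$. The opposite event has probability at most $N^{-2}$ and contributes at most $kM^2/N^2\le L^2$ to $\mathbb E\|W_1\|_F^2$. The Poincaré inequality for $\Pi^\perp\nabla f_\tau$ now yields
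$$\begin{aligned}v_2&\le2L^2+2a^2\,\mathbb E\|\Pi\bar H_\tau\Pi^\perp\|_F^2+2\,\mathbb E\|W_1+W_2\|_F^2\\&\le(6a^2M+8\bar L)(\mathcal E+L)+4F^2+6L^2 .\end{aligned}$$
Since $6a^2M+8\bar L\le\beta/4$ and $\beta\ge64L$,
$$\frac{v_2}{2\beta^2}\le\frac{\mathcal E}{8\beta}+\frac{2F^2}{\beta^2}+1.\tag{6}$$

Substituting (5) and (6) into (4) gives
$$\frac{\mathcal E}{4\beta}\le k\log(48K)+k+1+\frac{3F^2}{\beta^2}\le C\gamma .$$
Finally, $\mathbb E\|\widehat\Pi(X)-\Pi\|_F^2\le2\mathcal E/\Lambda\le C\beta\gamma/\Lambda$. ∎

### A.3 Convergence with a Single ESE Call

*Proof of Theorem 3.* Let $\rho=\sqrt{2\Delta/\mu}$, and let $\mathcal B$ have center $\theta_0$ and radius $R=3M\rho/\mu$. Take $\Pi$ and $\bar L$ from Appendix A.2, and put $r^2=\varepsilon\mu/(10^8K^2M^2)$. Since $\mu\le L$, both $\bar L$ and the constant $L_r$ for the ball of radius $R_1$ are at most $C_*L\Gamma^2$.

**Quality of the estimate.** Let $\widetilde H$ be the matrix given to ESE and $\widetilde\Pi$ its top-$k$ projector. We claim that with probability at least $0.9$,
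$$\lambda_k(\widetilde H)\ge\Lambda/100,\qquad M\|\widetilde\Pi-\Pi\|^2\le C_*(F/b+L\Gamma^2).\tag{7}$$
For $b=1$, this follows from Theorem 2 and Markov's inequality.

Otherwise, let $\bar H=\bar H_\sigma(\theta_0)$. The sample mean of $H_1$ has mean squared Frobenius error at most $kM^2/b$, and $\|H_2\|\le L$. By assumption 2, we therefore have $\bar L\le\Lambda/1000$, and $\|\widetilde H-\bar H\|\le\Lambda/1000$ with probability at least $0.95$. On this event, Lemma 9 shows that the quadratic form of $\widetilde H$ is at least $\Lambda/100$ on unit vectors in the range of $\Pi$, and at most $\Lambda/500$ on unit vectors in its kernel. This gives the first part of (7). By Davis–Kahan, it also gives
$$\|\widetilde\Pi-\Pi\|\le125\,\|\Pi^\perp\widetilde H\Pi\|_F/\Lambda .$$
Since $\bar H\succeq0$, we have $\|\Pi^\perp\bar H\Pi\|^2\le\bar LM$. By independence, (2) and Theorem 2,
$$\mathbb E\|\Pi^\perp\widetilde H\Pi\|_F^2\le k\bar LM+\frac{3M^2}{b}\,\mathbb E\|\widehat\Pi(\theta_0+\sigma\xi)-\Pi\|_F^2\le C_*\Lambda(F/b+L\Gamma^2).$$
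Markov's inequality completes the proof of (7).

**Descent.** Assume (7), and put $S=M\widetilde\Pi+\mathcal LI$ and $\nu=\mu/(2016K\mathcal L)$. We claim that for $x,y\in\mathcal B$ and $u=y-x$,
$$\nu\,u^TSu-Mr^2\le D(y,x)\le9\,u^TSu+Mr^2.\tag{8}$$
If $\mathcal L=M$, this follows from $\mu I\preceq H\preceq MI$. Otherwise $L_r\le\mathcal L$ and $\|\widetilde\Pi-\Pi\|^2\le\mathcal L/M$. Theorem 1 then gives the upper bound in (8), as well as
$$D(y,x)\ge\tfrac\Lambda{288}|\widetilde\Pi u|^2-2\mathcal L|u|^2-Mr^2 .$$
The terms $Mr^2$ cover the case $|u|<r$. Adding $6\mathcal L/\mu$ times the inequality $D(y,x)\ge\frac\mu2|u|^2$ gives the lower bound in (8).

The choice of $\alpha$ and $\eta$ ensures $\alpha S^{-1}\preceq Q\preceq S^{-1}/18$. Let $\delta_t=f(\theta_t)-\min f$ and $g=\nabla f(\theta_t)$, and suppose $\delta_t\le\Delta$. Then $|\theta_t-\theta_0|\le2\rho$ and $|Qg|\le M\rho/\mu$, so $\theta_t$, $\theta_{t+1}$ and the minimizer all lie in $\mathcal B$. The two sides of (8) give
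$$\delta_t\le\frac{g^TS^{-1}g}{4\nu}+Mr^2,\qquad\delta_{t+1}\le\delta_t-\tfrac12g^TQg+Mr^2 .$$
Hence
$$\delta_{t+1}\le(1-2\alpha\nu)\delta_t+2Mr^2\le(1-2\alpha\nu)\delta_t+\alpha\nu\varepsilon\le\Delta .$$
By induction, $\delta_t\le(1-2\alpha\nu)^t\Delta+\varepsilon/2$ for all $t$. ∎

## B Evaluation on Worst-Case Functions

We scale $f$ so that $\Lambda=1$ and $L\le1/2$.

### B.1 Building Gapped Functions

Let $\Psi(p,z)$ be smooth on $\mathbb R\times\mathbb R^d$, with
$$\Psi_{pp}\in[\tfrac12,\tfrac32],\qquad|\Psi_{pz}|\le\tfrac12,\qquad\|\Psi_{zz}\|\le L/8.\tag{9}$$
For $\theta=(s,z)$, define $f$ by a partial Legendre transform:
$$f(\theta)=2\max_p\{sp-\Psi(p,z)\}+\tfrac{3L}8|\theta|^2 .$$
The maximizer solves $\Psi_p=s$, and implicit differentiation gives
$$\nabla^2f=\frac{2ww^T}{\Psi_{pp}}+\frac{3L}4I-2\begin{pmatrix}0&0\\0&\Psi_{zz}\end{pmatrix},\qquad w=(1,-\Psi_{pz}).$$
By Weyl's inequalities, $\lambda_1\in[1,6]$ and all other eigenvalues lie in $[L/2,L]$. By Davis–Kahan, the top eigenvector is within angle $C\|\Psi_{zz}\|$ of $w$.

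### B.2 Dimensionality

*Proof of Theorem 4.* First let $k=1$ and $d=n-1$. We use one oscillation per bulk coordinate. Their squared tilts add up, while their effects on the outlier cancel like the steps of a random walk.

**Construction.** For a small absolute constant $c_0$, set
$$\delta=c_0\min\{L,d^{-1/2}\},\qquad t=\frac1{8\sqrt d},\qquad\varphi=\sqrt{\delta/t}.$$
Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-\frac18,\frac18]$, and zero outside $(-\frac14,\frac14)$. For positive integers $\omega_1,\dots,\omega_d$, define $m_0=0$ and
$$h_j=t\,\chi(m_{j-1})\cos\big(\omega_j(p+\varphi z_j)\big),\qquad m_j=m_{j-1}+h_j,\qquad\Psi=\frac{p^2}2-\sum_{j=1}^d\frac{h_j}{\omega_j^2}.$$
The cutoff ensures $|m_j|\le3/8$.

Let $\mathbf e_0,\dots,\mathbf e_d$ be the coordinate vectors. The Hessian of $-h_j/\omega_j^2$ is
$$h_j(\mathbf e_0+\varphi\mathbf e_j)(\mathbf e_0+\varphi\mathbf e_j)^T+O(1/\omega_j),$$
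uniformly, with an implied constant independent of $\omega_j$. Choose the frequencies successively so that the errors sum to at most $\delta$. Up to errors of norm $\delta$,
$$\Psi_{pp}=1+m_d,\qquad\Psi_{pz}=\varphi h,\qquad\Psi_{zz}=\varphi^2\operatorname{diag}(h).$$
Here $\varphi^2|h_j|\le\delta$ and $|\varphi h|^2\le Y:=\delta\sqrt d/8$. So (9) holds, and the top eigenvector of the resulting $f$ is within angle $C\delta$ of $(1,-\varphi h)$.

**Distribution of the tilt.** The function $\Psi-p^2/2$ has period $2\pi$ in $p$ and $2\pi/\varphi$ in each $z_j$. Under the uniform law on this torus, the $j$-th phase is uniform and independent of $(p,z_1,\dots,z_{j-1})$. Thus the $h_j$ are martingale differences, and $\mathbb Em_j^2\le dt^2/2=1/128$. By Chebyshev's inequality, $\chi(m_{j-1})=1$ with probability at least $1/2$. Therefore
$$\mathbb Eh=0,\qquad\mathbb E|\varphi h|^2\ge Y/4,\qquad\mathbb P\big(|\varphi h|^2\ge Y/8\big)\ge1/8.\tag{10}$$

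The map $(p,z)\mapsto(\Psi_p,z)$ is a diffeomorphism of the torus with Jacobian at least $1/2$. Replace $f$ by $\rho^2f(\cdot/\rho)$, which preserves the set of Hessians. For small $\rho$ and every $x$, the law of $(x+\sigma\xi)/\rho$ on the torus dominates half the uniform law. The corresponding law of $(p,z)$ then dominates a quarter of the uniform law.

**Claim 1.** By (10), independent uniform samples satisfy $\mathbb E|\varphi h-\varphi h'|^2\ge Y/2$. The map sending $y$ to the projector onto $(1,-y)$ is bi-Lipschitz on $|y|\le1$, with absolute constants. The expectation in claim 1 is therefore at least $cY-C\delta^2$. For small $c_0$, this is at least $cY/2$, which is of order $\min\{1,\sqrt n\,L\}$.

For general $k$, add $k$ copies of this function in disjoint sets of $\lfloor n/k\rfloor$ variables, and use $\frac{3L}8|\cdot|^2$ in the remaining variables. Each copy has $d\ge n/(3k)$. The projector $\widehat\Pi$ is block diagonal, so the $k$ lower bounds add.

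**Claim 2.** The function $f$ differs from $\frac12\theta^TB\theta$ by a smooth periodic function, where $B=2\mathbf e_0\mathbf e_0^T+\frac{3L}4I$. Thus $y_i=B^{1/2}\theta_i$ obeys
$$y_{i+1}=(I-W)y_i+O(1),\qquad W=B^{1/2}QB^{1/2}.$$
The $O(1)$ term and $\|W\|$ are bounded independently of $\theta_0$ and $\xi$.

By (10), with probability at least $1/32$ the estimate satisfies $|\widehat\Pi^\perp\mathbf e_0|^2\ge cY$. For the stated $\eta$, we then have $\mathbf e_0^TW\mathbf e_0\ge2\eta cY\ge4$. Let $P$ be the spectral projector of $W$ for $[3,\infty)$. It follows that $|P\mathbf e_0|^2\ge1/\|W\|$ and $|Py_{i+1}|\ge2|Py_i|-O(1)$. The iterates diverge when $\theta_0$ is a sufficiently large multiple of $\mathbf e_0$. ∎

### B.3 Perturbation

*Proof of Lemma 5.* Let $q(\theta)=\frac12\theta^TB\theta$ with $B=\operatorname{diag}(2,3L/4)$, and let $\theta_t=((1-2\eta)^t,0)$. These points tend to infinity and are pairwise more than $2\rho$ apart for some $\rho>0$.

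Choose a smooth $\vartheta:\mathbb R\to\mathbb R$ that equals $\pi/2$ near $-\infty$, vanishes on $[\log\rho,\infty)$, and has $|\vartheta'|,|\vartheta''|\le\epsilon$. Let $U(u)$ be the rotation by the angle $\vartheta(\log|u|)$, and put
$$\psi(u)=q(U(u)u)-q(u),\qquad f=q+\sum_t\psi(\cdot-\theta_t).$$
The function $\psi$ is quadratic near $0$ and vanishes for $|u|\ge\rho$. Differentiation gives $\nabla^2(q+\psi)=U^TBU+O(\epsilon)$. So for small $\epsilon$, the Hessian of $f$ has $\lambda_1\in[1,3]$ and $\lambda_2\in[L/2,L]$ everywhere.

At $\theta_t$, the gradient is $B\theta_t$, which lies along the first axis, while $\widehat V$ is the second axis. FOSI therefore takes a plain GD step to $\theta_{t+1}$. ∎

### B.4 Length Scales

*Proof of Lemma 6.* Let $h:\mathbb R\to[0,J]$ be smooth, equal to $J$ on $(-\infty,-J]$ and to $0$ on $[0,\infty)$, with $|h'|,|h''|\le C$. With $z'=\sqrt L\,z$, put
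$$\Psi(p,z)=\tfrac12p^2+\epsilon\,p\,z'\,h\big(\log|(p,z')|\big).$$
Then $\Psi_{pp}=1+O(\epsilon)$, $\Psi_{zz}=O(\epsilon L)$, and $\Psi_{pz}=O(\epsilon\sqrt L\,J)=O(\epsilon)$. So (9) holds for a small absolute constant $\epsilon$.

The resulting $f-\frac{3L}8|\theta|^2$ equals $s^2$ on the half-plane $s\ge1$, and equals $(s-\epsilon\sqrt L\,Jz)^2$ on the disc $|\theta|\le e^{-J}/3$. Both regions contain segments of the required length in every direction within the ball of radius 3. For every unit vector $(u_1,u_2)$,
$$\max\{u_1^2,\;(u_1-\epsilon\sqrt L\,Ju_2)^2\}\ge cLJ^2 ,$$
so one of the two segments has the claimed curvature. ∎
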